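\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Analysis of Local Search for the\\ Min-Sum Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellerstein, Lidbetter, and Witter [ISAAC, 2022] proved that local search finds a $(4+\epsilon)$-approximation to Min-Sum Submodular Cover in time $O(n^3\log(n/\epsilon))$ when the utility function is monotone, submodular, and second-order supermodular. Their proof rests on two linear programs and their dual solutions, due to Munagala et al.\ [ICDT, 2005]. We give a short, self-contained proof with no linear programming. It estimates the effect of one move and then integrates the standard marginal-value inequality for submodular functions. Second-order supermodularity is never used, so the guarantee holds for every monotone submodular utility function. This answers the open question of Hellerstein et al.
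\end{abstract}

\section{Introduction}

An instance of Min-Sum Submodular Cover has elements $[n]=\{1,\ldots,n\}$ with costs $c_1,\ldots,c_n>0$, and a monotone submodular utility function $u:2^{[n]}\to\R_{\ge0}$ given by an oracle. Write $c(S)=\sum_{e\in S}c_e$. A permutation $\pi$ of $[n]$ with prefixes $\emptyset=S_0\subset S_1\subset\cdots\subset S_n=[n]$ has objective value
\begin{equation}\label{eq:objective}
F(\pi)=\sum_{i=1}^n c(S_i)\bigl(u(S_i)-u(S_{i-1})\bigr),
\end{equation}
which is to be minimized. We denote the minimum by $\OPT$, and call $\pi$ a $d$-approximation if $F(\pi)\le d\cdot\OPT$. Coverage functions $u$ give Pipelined Set Cover~\cite{munagala}, and coverage functions with unit costs give Min-Sum Set Cover~\cite{feige}. For the latter, Feige et al.~\cite{feige} showed that the greedy algorithm has ratio $4$ and that achieving any smaller constant is NP-hard. Streeter and Golovin~\cite{streeter} extended the greedy bound to all monotone submodular $u$; see also~\cite{iwata,happach}.

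This paper concerns local search, which repeatedly improves a permutation by moving one element to a new position. Munagala et al.~\cite{munagala} analyzed it for Pipelined Set Cover, using one linear program to show that a local optimum is a $4$-approximation and another to bound the progress in each round. Hellerstein, Lidbetter, and Witter~\cite{hlw} extended both bounds to monotone submodular functions that are also \emph{second-order supermodular}, a property studied by Korula et al.~\cite{korula}. They use this property to show that certain second differences of $u$ satisfy the two linear programs, and then invoke the dual solutions from~\cite{munagala}. They ask whether the property can be dropped. We know of no later analysis of the algorithm.

\paragraph*{Our Contributions}
We derive the guarantees of~\cite{hlw}, for every monotone submodular $u$, from one inequality. If the best move lowers the objective value of $\pi$ by $\Delta(\pi)$, then
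\[
F(\pi)\le 4\,\OPT+2n\,\Delta(\pi).
\]
This gives the factor $4$ at a local optimum, and it gives exactly the rate of convergence obtained in~\cite{hlw}. To prove it, we treat costs as times and compare $\pi$ at time $t$ with an optimal permutation at time $t/2$. No outside result is needed.

Several ingredients are borrowed. Viewing the objective as an area and rescaling by two come from the analyses of the greedy algorithm~\cite{feige,streeter}. Charging a move as though it delayed every later element is the ``insertion'' device of~\cite{munagala,hlw}. The initial permutation and the implementation of a round are from~\cite{hlw}. What we add is to write the gain from a move as an integral of marginal utilities, to which submodularity applies directly. This replaces both the linear programs and the reduction to them. Appendix~\ref{app:compare} compares the two proofs.

\section{Preliminaries}

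For $e\in[n]$ and $S\subseteq[n]$, write $u(e|S)=u(S\cup\{e\})-u(S)$. This is zero when $e\in S$.

\begin{definition}[Set Function Properties]
The function $u$ is \emph{monotone} if $u(S)\le u(T)$ whenever $S\subseteq T$. It is \emph{submodular} if $u(e|S)\ge u(e|T)$ whenever $S\subseteq T$ and $e\notin T$.
\end{definition}

Throughout, $u$ has these two properties and nothing more is assumed. The \emph{residual utility} $r(S)=u([n])-u(S)$ is non-negative, and it does not increase as $S$ grows. For all $S,T\subseteq[n]$ we have the standard inequality~\cite{nemhauser}
\begin{equation}\label{eq:submodular}
r(S)\le r(T)+\sum_{e\in T}u(e|S).
\end{equation}
Indeed, $r(S)-r(T)\le u(S\cup T)-u(S)$ by monotonicity. If the elements of $T$ are added to $S$ one at a time, then each $e$ contributes at most $u(e|S)$ by submodularity.

We regard a permutation $\pi$ as a schedule in which element $e$ takes time $c_e$, so that the $i$th element finishes at time $c(S_i)$. For real $t\ge0$, let $\pi[t]$ be the set of elements finished by time $t$, that is, the longest prefix of cost at most $t$. Then $r(\pi[t])$ is the sum of $u(S_i)-u(S_{i-1})$ over those $i$ with $c(S_i)>t$. Integrating gives
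\begin{equation}\label{eq:area}
F(\pi)=\int_0^\infty r(\pi[t])\,dt.
\end{equation}
Every integrand in this paper is a step function that vanishes for large $t$, so every integral is a finite sum.

\section{Local Search for Min-Sum Submodular Cover}

A \emph{move} takes one element out of a permutation and puts it back in any position, possibly the same one. The result is a \emph{neighbor} of the permutation. Let $\Delta(\pi)$ be the maximum of $F(\pi)-F(\pi')$ over the neighbors $\pi'$ of $\pi$. Since $\pi$ is its own neighbor, $\Delta(\pi)\ge0$. The following is the algorithm of~\cite{munagala,hlw}, with the number of rounds as a parameter.

\begin{algorithm}[Local Search]\label{alg:local}
Given a permutation $\pi$ and an integer $K\ge0$, perform the following round $K$ times and then return $\pi$.
\begin{enumerate}
\item Find a neighbor $\pi'$ of $\pi$ that minimizes $F(\pi')$.
\item If $F(\pi')=F(\pi)$, stop and return $\pi$; the algorithm has \emph{converged}. Otherwise set $\pi\gets\pi'$.
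\end{enumerate}
\end{algorithm}

The next two statements are Theorems 2 and 3 of~\cite{hlw} without the hypothesis of second-order supermodularity.\footnote{The pseudocode and Theorem 3 of~\cite{hlw} allow $2n^3\log(d/\epsilon)$ rounds, while the proof there uses $2n\log(d/\epsilon)$. Theorem~\ref{thm:eps} covers both.}

\begin{theorem}\label{thm:four}
Let $u$ be monotone and submodular. If Algorithm~\ref{alg:local} converges, then its output is a $4$-approximation.
\end{theorem}

\begin{theorem}\label{thm:eps}
Let $u$ be monotone and submodular, and let $\epsilon>0$. If Algorithm~\ref{alg:local} starts from a $d$-approximation and $K\ge2n\ln(d/\epsilon)$, then its output is a $(4+\epsilon)$-approximation. With constant-time oracle queries, each round takes time $O(n^2)$.
\end{theorem}

Thus time $O(n^3\log(d/\epsilon))$ suffices. Sorting the elements by cost achieves $d=n$ (Theorem~\ref{thm:cost}), for a total of $O(n^3\log(n/\epsilon))$.

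\subsection{Proof of Theorem~\ref{thm:four}: $4$-approximation}

Suppose we bring an element $e$ forward to time $s$. The utility still missing at that time waits at most $c_e$ longer, and in exchange we have $e$ from then on. The first lemma records this trade.

\begin{lemma}\label{lem:move}
For every permutation $\pi$, element $e$, and time $s\ge0$,
\[
\int_s^\infty u(e|\pi[t])\,dt\le c_e\,r(\pi[s])+\Delta(\pi).
\]
\end{lemma}

\begin{proof}
If $e\in\pi[s]$, the left side is zero. Otherwise, form $\pi'$ by moving $e$ to the position just after the prefix $\pi[s]$. This prefix is unchanged, $e$ now finishes by time $s+c_e$, and no element is delayed by more than $c_e$. Hence
\[
\pi'[t]\supseteq\pi[t]\quad\text{for }t\le s,
\qquad
\pi'[t+c_e]\supseteq\pi[t]\cup\{e\}\quad\text{for }t\ge s.
\]
In particular, $\pi'[t]\supseteq\pi[s]$ for $s\le t\le s+c_e$. Splitting the integral~\eqref{eq:area} for $\pi'$ at $s$ and $s+c_e$, we get
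\begin{align*}
F(\pi)-\Delta(\pi)\le F(\pi')
&\le\int_0^s r(\pi[t])\,dt+c_e\,r(\pi[s])+\int_s^\infty r(\pi[t]\cup\{e\})\,dt\\
&=F(\pi)+c_e\,r(\pi[s])-\int_s^\infty u(e|\pi[t])\,dt.\qedhere
\end{align*}
\end{proof}

We apply this once to each element, at twice its finishing time in an optimal permutation.

\begin{lemma}\label{lem:main}
Every permutation $\pi$ satisfies $F(\pi)\le4\,\OPT+2n\,\Delta(\pi)$.
\end{lemma}

\begin{proof}
Number the elements so that $\sigma=(1,\ldots,n)$ is optimal. Put $s_i=2(c_1+\cdots+c_i)$, with $s_0=0$, so that $i\in\sigma[t/2]$ exactly when $t\ge s_i$. Take $S=\pi[t]$ and $T=\sigma[t/2]$ in~\eqref{eq:submodular}, integrate over $t$, and then use Lemma~\ref{lem:move}:
\begin{align*}
F(\pi)&\le\int_0^\infty r(\sigma[t/2])\,dt+\sum_{i=1}^n\int_{s_i}^\infty u(i|\pi[t])\,dt\\
&\le2\,\OPT+\sum_{i=1}^n c_i\,r(\pi[s_i])+n\,\Delta(\pi).
\end{align*}
Since $c_i=(s_i-s_{i-1})/2$ and $r(\pi[t])$ is non-increasing in $t$,
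\[
\sum_{i=1}^n c_i\,r(\pi[s_i])\le\frac12\sum_{i=1}^n\int_{s_{i-1}}^{s_i}r(\pi[t])\,dt\le\frac12F(\pi).
\]
Therefore $\frac12F(\pi)\le2\,\OPT+n\,\Delta(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
At convergence $\Delta(\pi)=0$, so Lemma~\ref{lem:main} gives $F(\pi)\le4\,\OPT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eps}: $(4+\epsilon)$-approximation}

We first treat the starting permutation. The following is Theorem 7 of~\cite{hlw}, whose argument becomes shorter when expressed through~\eqref{eq:area}.

\begin{theorem}[Non-Decreasing Cost]\label{thm:cost}
If $\pi$ lists the elements from cheapest to most expensive, then $F(\pi)\le n\cdot\OPT$.
\end{theorem}

\begin{proof}
Let $\sigma$ be optimal. The set $\{e:c_e\le t/n\}$ contains $\sigma[t/n]$, and it is a prefix of $\pi$ of cost at most $t$. So $\pi[t]\supseteq\sigma[t/n]$, and $F(\pi)\le\int_0^\infty r(\sigma[t/n])\,dt=n\cdot\OPT$.
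\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
If the algorithm converges, Theorem~\ref{thm:four} applies. Otherwise, each of the $K$ rounds replaces $\pi$ by a neighbor $\pi'$ with $F(\pi')=F(\pi)-\Delta(\pi)$. By Lemma~\ref{lem:main},
\[
F(\pi')-4\,\OPT\le\Bigl(1-\frac1{2n}\Bigr)\bigl(F(\pi)-4\,\OPT\bigr).
\]
Initially $F(\pi)-4\,\OPT\le d\cdot\OPT$. After $K$ rounds this difference is therefore at most $\exp(-K/(2n))\,d\cdot\OPT\le\epsilon\cdot\OPT$.

To implement a round as in~\cite{hlw}, slide each element from its position in $\pi$ to the left end, and separately to the right end, by adjacent swaps. This visits every neighbor in $O(n^2)$ swaps. A swap changes only one prefix, and hence only two terms of~\eqref{eq:objective}, so the objective value can be updated in constant time.
\end{proof}

\begin{thebibliography}{9}

\bibitem{feige}
U.~Feige, L.~Lov\'asz, and P.~Tetali.
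Approximating min sum set cover.
\emph{Algorithmica}, 40(4):219--234, 2004.

\bibitem{happach}
F.~Happach, L.~Hellerstein, and T.~Lidbetter.
A general framework for approximating min sum ordering problems.
\emph{INFORMS Journal on Computing}, 2022. arXiv:2004.05954.

\bibitem{hlw}
L.~Hellerstein, T.~Lidbetter, and R.~T. Witter.
A local search algorithm for the min-sum submodular cover problem.
In \emph{ISAAC 2022}, LIPIcs 248, pages 3:1--3:13, 2022.
Statement numbers refer to arXiv:2209.03054.

\bibitem{iwata}
S.~Iwata, P.~Tetali, and P.~Tripathi.
Approximating minimum linear ordering problems.
In \emph{APPROX-RANDOM}, 2012.

\bibitem{korula}
N.~Korula, V.~Mirrokni, and M.~Zadimoghaddam.
Online submodular welfare maximization: Greedy beats 1/2 in random order.
\emph{SIAM Journal on Computing}, 47(3):1056--1086, 2018.

\bibitem{munagala}
K.~Munagala, S.~Babu, R.~Motwani, and J.~Widom.
The pipelined set cover problem.
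In \emph{ICDT}, pages 83--98, 2005.

\bibitem{nemhauser}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{streeter}
M.~Streeter and D.~Golovin.
An online algorithm for maximizing submodular functions.
In \emph{NeurIPS}, pages 1577--1584, 2008.

\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Comparison with the Earlier Proof}\label{app:compare}

Write $D(a,b|S)=u(a|S)-u(a|S\cup\{b\})$. Second-order supermodularity requires that this second difference not increase as $S$ grows. The requirement excludes very simple submodular functions. For $u(S)=\min\{|S|,2\}$ on three elements, $D(1,2|\emptyset)=0$ but $D(1,2|\{3\})=1$. So Theorems~\ref{thm:four} and~\ref{thm:eps} are strictly more general than their counterparts in~\cite{hlw}.

Let $o_i$ and $O_i$ be the elements and prefixes of an optimal permutation, and let $l_j$ and $L_j$ be those of the current one. The linear programs in~\cite{hlw} are evaluated at $b_{ij}=D(o_i,l_j|O_{i-1}\cup L_{j-1})$. Lemma 5 of that paper verifies their constraints through the termwise bound $b_{ij}\le D(o_i,l_j|L_{j-1})$, which is where the extra hypothesis enters. Our Lemma~\ref{lem:move} involves only the first differences $u(e|\pi[t])$, so second differences never have to be compared.

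In linear programming terms, adding up $n$ move inequalities, as Lemma~\ref{lem:main} does, plays the part of a dual solution. Our description of the programs in~\cite{munagala} follows the account in~\cite{hlw}. The same $n$ moves may well be implicit in the dual solutions of Munagala et al., and we claim no novelty for that choice.

\end{document}
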